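# The Gaussian likelihood of large irregular spatial data: Near-linear algorithms for two classes of covariance functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krylov subspace methods lower the cost of Gaussian likelihood inference, but their usual guarantees need a bounded condition number, and they leave a Monte Carlo error in the log-determinant. We compute the log-determinant and the linear solve in the likelihood to any accuracy $\varepsilon$, for any configuration of $N$ distinct sites. Let $c$ be a lower bound on the smallest eigenvalue relative to the largest variance, such as the nugget proportion. Operation counts refer to exact arithmetic and omit powers of the logarithms of $N$, $1/\varepsilon$, $1/c$ and the ratio of the largest to the smallest intersite distance. For scale mixtures of Gaussian covariance functions with a known mixing measure, including the Matérn class, a deterministic algorithm takes order $N$ operations in any fixed dimension. For every asymptotically smooth covariance function in the plane, stationary or not, a randomized algorithm takes order $N/c$ operations. As a consequence, the Matérn likelihood can be maximized globally, to within $\varepsilon$ and in near-linear time, over a fixed number of regression coefficients, the variance, and a bounded box of range, smoothness and nugget parameters.

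**KEYWORDS**

computational complexity, log-determinant, Matérn covariance, maximum likelihood estimation, nested dissection, spatial statistics

## 1 | INTRODUCTION

Remote sensing routinely yields millions of spatial observations, often packed along tracks with wide gaps between them. Likelihood inference for a Gaussian model of such data requires the determinant of an $N\times N$ covariance matrix and the solution of a linear system. Cholesky factorization provides both in $O(N^3)$ operations. Our aim is to show that, for two broad classes of covariance functions, a near-linear number of operations gives both to high precision, however the sites are arranged.

Most scalable methods replace the model by a more convenient one. Examples are low-rank models (Cressie & Johannesson, 2008), covariance tapering (Furrer et al., 2006), nearest-neighbor approximations (Vecchia, 1988) and multiresolution models (Cao et al., 2026; Katzfuss, 2017). How well the new likelihood matches the original depends on the model and the design.

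Liu et al. (2022) approximate the original likelihood by conjugate gradient and stochastic Lanczos iterations. They obtain a root-$N$ consistent local maximizer, at a cost per evaluation of $O(N^2\log N)$ for dense and $O(N\log N)$ for sparse matrices. Their theory assumes a bounded condition number, which fails when sites accumulate in a bounded region. Moreover, with a fixed number of probe vectors, the error in the log-determinant is typically of order $N^{1/2}$. This error is compatible with consistency, but it does not preserve efficiency or likelihood ratios.

Hierarchical matrix methods aim at high precision (Ambikasaran et al., 2016). In the plane they cost about $N^{3/2}$ operations (Minden, Damle, et al., 2017), or about $N$ if the blocks created during elimination are assumed to keep low rank (Minden, Ho, et al., 2017). The closest rigorous results are those of Schäfer, Sullivan, and Owhadi (2021) and Schäfer, Katzfuss, and Owhadi (2021), who reach $O(N\log^{2d}(N/\varepsilon))$ operations in dimension $d$. Their proofs cover Green's functions of elliptic differential operators with Dirichlet boundary conditions, observed without a nugget, and their constants depend on the homogeneity of the design. The inverse is also known to be compressible for pseudodifferential kernels on quasi-uniform sites (Harbrecht et al., 2024) and for fundamental solutions of differential operators (Angleitner et al., 2023). To our knowledge, no near-linear bound for the likelihood on general designs was available, even for the Matérn model.

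We prove three results. All count exact arithmetic operations, and the design enters only through the logarithm of the ratio of its largest to its smallest distance. Let $c$ be a lower bound on the smallest eigenvalue relative to the largest variance.

1. For Gaussian scale mixtures with known mixing measures, in any fixed dimension, the cost is near-linear in $N$ and polylogarithmic in $1/c$ and $1/\varepsilon$. The key is an exponential decay bound for the inverse covariance matrix that holds for every design.
2. For every asymptotically smooth covariance function in the plane, the cost of a randomized algorithm is near-linear in $N/c$. No stationarity, ellipticity or rank assumption on the inverse is needed. The key is a random subspace on which nested dissection has separators of size about $(N/c)^{1/3}$.
3. For families with a fixed number of parameters that satisfy an analyticity condition, polylogarithmically many evaluations locate the global maximum of the likelihood. We verify the condition for the Matérn class with a nugget.

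Several ingredients are borrowed. The decay bound uses the exponential conjugation of Combes and Thomas (1973). Splitting a kernel into Gaussian bands is standard in fast summation (Jiang & Greengard, 2025), and elimination scale by scale appears in Gines et al. (1998). The second algorithm combines the wavelets of Tausch and White (2003), nested dissection (Lipton et al., 1979), the shifting arguments of Baker (1994) and Arora (1998), and randomized subspace correction (Griebel & Oswald, 2012; Leventhal & Lewis, 2010). Its trace computation is a form of selected inversion (Erisman & Tinney, 1975). Exact traces of products of hierarchical matrices were used by Chen and Anitescu (2023).

Section 2 presents the algorithms and theorems. Section 3 discusses their cost and scope, Section 4 treats the Matérn model, and Section 5 concludes. Proofs are in the Appendix.

## 2 | METHODOLOGY

Let $y\in\mathbb R^N$ hold observations of a zero-mean Gaussian process at distinct sites $s_1,\dots,s_N\in\mathbb R^d$, where $N\ge2$ and $d$ is fixed. Its covariance matrix is $\Gamma=[\gamma(s_i,s_{i'})]+\Gamma_0$, where $\gamma$ is a covariance function and $\Gamma_0$ is a nonnegative diagonal matrix of nugget variances. The log-likelihood is

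$$\ell=-(N/2)\log(2\pi)-(1/2)\log\det\Gamma-(1/2)y^\top\Gamma^{-1}y. \tag{1}$$

Two conditions are used throughout.

(A1) The sites lie in $[0,2^L)^d$ for an integer $L\ge1$, and $\|s_i-s_{i'}\|_\infty\ge1$ for $i\ne i'$.

(A2) The diagonal entries of $\Gamma$ are at most one, and $\Gamma\succeq cI$ for a known $c\in(0,1]$.

Assumption (A1) only fixes the origin and the unit of length. It allows increasing domain, fixed domain and clustered designs alike. Assumption (A2) fixes the unit of variance, and holds whenever the nugget proportion is at least $c$. The condition number may be as large as order $N/c$.

Given $\varepsilon\in(0,1)$, we seek a number $\Xi$ and a vector $z$ with

$$|\Xi-\log\det\Gamma|\le\varepsilon,\qquad \|z-\Gamma^{-1}y\|\le\varepsilon\|y\|, \tag{2}$$

where $\|\cdot\|$ is the Euclidean or spectral norm. These determine (1) to within $\varepsilon(1+\|y\|^2)/2$. Arithmetic operations, comparisons and elementary functions are exact and have unit cost. The notation $\tilde O$ hides factors polynomial in $L$, in $\log\{N/(c\varepsilon)\}$ and, for randomized algorithms with failure probability $\eta$, in $\log(1/\eta)$.

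Both algorithms use local polynomial bases. A *box* of level $j\in\{0,\dots,L\}$ is a cube $2^j(k+[0,1)^d)$, $k\in\mathbb Z^d$, that contains a site. Its *children* are the boxes of level $j-1$ inside it. Each box of level 0 holds one site, and there is one box of level $L$.

Fix a degree $p$ and functions $a_1,\dots,a_J$, and put $r=J(p+1)^d$. We attach to each box $Q$ a space $\mathcal V_Q$ of vectors supported on its sites. At level 0, it is the whole one-dimensional space. At higher levels, it is a subspace of dimension at most $r$ of the sum of the children's spaces, chosen to contain each $a_k$ times each polynomial of degree at most $p$ in every coordinate. One QR factorization per box gives orthonormal bases, in $O(NLr^3)$ operations overall. Collecting the bases of level $j$ in a matrix $E_j$, we have

$$E_0=I,\qquad E_{j+1}=E_jU_j, \tag{3}$$

where $U_j$ has orthonormal columns and links each box only to its parent.

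A matrix whose rows and columns are grouped by boxes of level $j$ has *width* $R$ if its blocks vanish between boxes whose centers are more than $R2^j$ apart in the maximum norm. We write $[H]_R$ for $H$ with those blocks set to zero.

### 2.1 | Scale mixtures via a fine-to-coarse recursion

Our first class of covariance functions is the following.

(A3) For a fixed $J$, real functions $a_k$ known at the sites, and probability measures $\mu_k$ on $(0,\infty)$,

$$\gamma(s,s')=\sum_{k=1}^Ja_k(s)a_k(s')\int\exp\left(-\frac{\|s-s'\|^2}{2t^2}\right)\mu_k(dt). \tag{4}$$

The integrals, restricted to any interval of $t$, can be evaluated at unit cost.

With $J=1$ and constant $a_1$, (4) gives every continuous isotropic covariance function that is valid in all dimensions and vanishes at infinity (Schoenberg, 1938). This includes the Matérn, powered exponential and Cauchy classes. The $a_k$ need not be smooth, so spatially varying variances and coefficients are also covered. For the Matérn class, Section 4 dispenses with the unit-cost evaluations.

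Suppose that $\Gamma_0\succeq cI$ and that only scales $t\le T$ occur in (4). Lemma 1 shows that, for every design,

$$|(\Gamma^{-1})_{ii'}|\le\frac2c\exp\left(-\frac{\|s_i-s_{i'}\|}{T\sqrt{\log(8N/c)}}\right). \tag{5}$$

The decay length is thus essentially $T$, regardless of how densely the sites are packed. This suggests adding the scales one at a time and coarsening the representation as they grow.

Write $\Gamma=\Gamma_0+K_0+\dots+K_L$. Here $K_0$ collects the scales $t\le1$, $K_j$ collects $2^{j-1}<t\le2^j$ for $0<j<L$, and $K_L$ collects $t>2^{L-1}$. For a tolerance $\delta$, interpolation gives symmetric matrices $C_j$ of width $R$ with

$$\|K_j-E_jC_jE_j^\top\|\le\delta. \tag{6}$$

Each $K_j$ is added in portions $\omega K_j$. The first weight is $\omega=c/(2N)$. Each later weight is half the sum of its predecessors, and the last is reduced so that the total is one. Every portion is then at most half of the current matrix in the positive semidefinite order, so a short power series updates the inverse.

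**Algorithm 1.** Fine-to-coarse evaluation of the likelihood

Initialization: $H=\Gamma_0^{-1}$, $b=Hy$, $\Upsilon=y^\top b$, $\Xi=\log\det\Gamma_0$. For $j=0,\dots,L$:

1. For each weight $\omega$ in turn, set $C=\omega C_j$ and $S=\sum_{n=0}^m(-HC)^n$. Then update, in this order,
$$\Xi\leftarrow\Xi-\sum_{n=1}^m\frac{\operatorname{tr}\{(-HC)^n\}}{n},\quad \Upsilon\leftarrow\Upsilon-b^\top CSb,\quad b\leftarrow Sb,\quad H\leftarrow[SH]_R.$$
2. If $j<L$, set $H\leftarrow U_j^\top HU_j$ and $b\leftarrow U_j^\top b$.

Output: $\Xi$ and $z=(1/2)\nabla_y\Upsilon$, the latter by reverse differentiation.

**Theorem 1.** *Under (A1)–(A3), in any fixed dimension, a deterministic algorithm computes $\Xi$ and $z$ satisfying (2) in $\tilde O(N)$ operations.*

The algorithm is Algorithm 1, run after adding a negligible artificial nugget. Its cost depends on $c$ only through $\log(1/c)$. Hence the model needs no nugget of its own, provided that the smallest eigenvalue is at least an inverse power of $N$. The proof, including the choice of $p$, $m$ and $R$, is in Appendix A.1.

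### 2.2 | General covariance functions via random dissection

The bound (5) relies on the form (4). We now assume only the smoothness on which fast multipole summation is based (Greengard & Rokhlin, 1987; Hackbusch & Börm, 2002).

(A4) The covariance function is defined for $s,s'\in[0,2^L]^d$ and can be evaluated at unit cost. For fixed known constants $c_0,c_1$, every $n\ge0$ and $s\ne s'$, its $n$th derivative in any one of the $2d$ coordinates satisfies

$$|\partial^n\gamma(s,s')|\le c_0\,n!\,c_1^n\|s-s'\|^{-n}. \tag{7}$$

Such functions are called *asymptotically smooth*. The condition is unaffected by the unit of length, requires no regularity at $s=s'$, and is preserved by sums and products. An isotropic Gaussian scale mixture satisfies it with $c_1=3$ by Cauchy's estimate, because $h^\top h$ keeps a nonnegative real part under a complex perturbation of $h$ of size $\|h\|/3$. The same argument covers the nonstationary models obtained from an analytic bi-Lipschitz deformation of a fixed closed cube.

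Take $J=1$ and $a_1\equiv1$. Up to a negligible error (Lemma 3),

$$\Gamma=\sum_{j=0}^LE_jD_jE_j^\top,\qquad D_j\text{ symmetric of width }3. \tag{8}$$

Call a box $Q$ of level $j_Q\ge1$ a *cell*. Let $\mathcal W_Q$ be the orthogonal complement of $\mathcal V_Q$ in the sum of its children's spaces, or that whole sum if $j_Q=L$. Then $\mathbb R^N$ is the orthogonal sum of the $\mathcal W_Q$. Let $\hat Q$ be the half-open cube concentric with $Q$ and four times as wide. Let $n_Q$ be the number of sites in $Q$, and put $w_Q=4^dLn_Q/c$.

Draw $\zeta$ uniformly from $\{0,\dots,2^L-1\}^d$. The *shifted boxes* of levels $j=0,\dots,L+1$ are the cubes $2^j(k+[0,1)^d)-\zeta$ that contain a site. Let $h(Q)$ be the smallest level $j\ge1$ at which one shifted box contains all sites of $\hat Q$. We *retain* $Q$ if

$$2^{h(Q)-j_Q}\le16d\,w_Q. \tag{9}$$

Thus a cell is discarded when it holds few sites and is cut by a much coarser grid. Discarding is rare enough to allow convergence, yet it thins the separators.

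Let $N_{ij}$ count the retained cells of level $i$ with $h(Q)\ge j$. The shift is *admissible* if

$$N_{ij}\le4^{i-j}W\quad\text{for }1\le i\le j-3\le L-2,\qquad W=2^{10}d^2L^2\sum_Qw_Q. \tag{10}$$

Note that $W=\tilde O(N/c)$.

**Algorithm 2.** Subspace correction by random dissection

Initialization: $z=0$. Repeat $l$ times, with independent shifts:

1. Draw $\zeta$ and find the retained cells.
2. If the shift is admissible, let the columns of $\Psi$ be orthonormal bases of the retained $\mathcal W_Q$, and represent $P=\Psi(\Psi^\top\Gamma\Psi)^{-1}\Psi^\top$ by elimination along the shifted boxes. Otherwise set $P=0$.
3. Update $z\leftarrow z+P(y-\Gamma z)$.

Output: $z$ and the exact trace of the linear map $y\mapsto z$.

The trace is computed level by level, without probe vectors (Lemma 6). It approximates $\operatorname{tr}\Gamma^{-1}$, and the log-determinant follows by quadrature from

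$$\log\det\Gamma=\int_{-\infty}^\infty\frac{e^u}{1+e^u}\left\{N-\operatorname{tr}\left(\frac{\Gamma+e^uI}{1+e^u}\right)^{-1}\right\}du. \tag{11}$$

**Theorem 2.** *Under (A1), (A2) and (A4), for fixed $d\ge2$ and any $\eta\in(0,1)$, a randomized algorithm computes $\Xi$ and $z$ that satisfy (2) with probability at least $1-\eta$. It uses*

$$\tilde O\left((N/c)^{3(d-1)/(d+1)}\right)$$

*operations. In the plane, this is $\tilde O(N/c)$.*

In the plane, a fixed nugget proportion therefore makes the whole likelihood as cheap as one fast matrix-vector product, up to logarithmic factors. The probability refers only to the shifts, since the sites and the data are arbitrary. The proof is in Appendix A.2.

### 2.3 | Generalization to spatial linear regression

Now let $y\sim N(X\beta,\sigma^2\Gamma(\theta))$, with $\beta\in\mathbb R^{p_0}$, $\sigma^2>0$ and $\theta\in\Theta=[-1,1]^q$. The dimensions $p_0$ and $q$ are fixed, and $[X,y]$ has full column rank. Write $\ell(\beta,\sigma^2,\theta)$ for the log-likelihood and $\ell_P(\theta)$ for its maximum over $\beta$ and $\sigma^2$. The function $\ell_P$ need not be concave, and we maximize it under the following condition.

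(A5) For a known $\alpha\in(0,1]$, and in each coordinate of $\theta$ with the others fixed in $[-1,1]$, $\Gamma(\theta)$ extends holomorphically to the complex points within distance $\alpha$ of $[-1,1]$. There, its entries are bounded by a fixed constant and $\operatorname{Re}\Gamma(\theta)\succeq cI$.

**Theorem 3.** *Suppose that (A1) and (A5) hold, and that (A2) and (A3) hold for every $\theta\in\Theta$. Then $\tilde O(N\alpha^{-O(1)})$ deterministic operations yield a polynomial $\tilde\ell$ with $\sup_\Theta|\tilde\ell-\ell_P|\le\varepsilon$, and estimates with*

$$\ell(\hat\beta,\hat\sigma^2,\hat\theta)\ge\sup_{\beta,\sigma^2,\theta}\ell(\beta,\sigma^2,\theta)-\varepsilon. \tag{12}$$

*If $d\ge2$ and (A4) holds with common constants in place of (A3), the same is achieved with probability at least $1-\eta$, at $\alpha^{-O(1)}$ times the cost in Theorem 2.*

Theorem 3 holds for each dataset, whether or not the model is correct. It also transfers asymptotic theory from the maximum likelihood estimator $\hat\theta_{\rm MLE}$. Suppose that, for some $a>0$ and normalizing matrices $I_N$, with probability tending to one,

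$$\ell_P(\hat\theta_{\rm MLE})-\ell_P(\theta)\ge a\min\{1,\|I_N^{1/2}(\theta-\hat\theta_{\rm MLE})\|^2\}\quad\text{on }\Theta.$$

Taking $\varepsilon=\eta=1/N$ then gives $I_N^{1/2}(\hat\theta-\hat\theta_{\rm MLE})\to0$ in probability, so no efficiency is lost. The proof of Theorem 3 is in Appendix A.3.

## 3 | COMPUTATIONAL ASPECTS

### 3.1 | Computational complexity

Table 1 compares the guarantees for one evaluation of the likelihood. For our algorithms, the operation count also bounds the memory. All tuning constants are set in advance from the quantities in the assumptions and the required accuracy.

**TABLE 1** Cost of one likelihood evaluation

| Method | Covariance | Further restriction | Error | Operations |
|---|---|---|---|---|
| Cholesky | Any | None | None | $O(N^3)$ |
| Liu et al. (2022) | Dense or sparse | Bounded condition number | Monte Carlo | $O(N^2\log N)$ or $O(N\log N)$ |
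| Schäfer, Katzfuss, and Owhadi (2021) | Elliptic Green's function | Homogeneous design, no nugget | $\varepsilon$ in Kullback–Leibler divergence | $O(N\log^{2d}(N/\varepsilon))$ |
| Theorem 1 | (A3) | Fixed $d$ | (2) | $\tilde O(N)$ |
| Theorem 2 | (A4) | $d=2$ | (2), with probability $1-\eta$ | $\tilde O(N/c)$ |
| Theorem 2 | (A4) | $d=3$ | (2), with probability $1-\eta$ | $\tilde O((N/c)^{3/2})$ |

### 3.2 | Scope of the bounds

The hidden powers of the logarithms are large and grow with $d$. We have not implemented the algorithms and make no claim about their speed at present sample sizes. Rounding errors are not analyzed, and the proof of Theorem 1 uses a tolerance with $O(L\log^2\{N/(c\varepsilon)\})$ digits. Compactly supported tapers and separable covariance functions generally satisfy neither (A3) nor (A4).

## 4 | MATÉRN EXAMPLE

The Matérn correlation with smoothness $\nu$ and range $\rho$, parameterized as in Liu et al. (2022), has the representation

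$$\mathcal M_{\nu,\rho}(h)=\int_{-\infty}^\infty\exp(-\|h\|^2e^{-v}/2)f(v)\,dv,\qquad f(v)=b(\nu)\exp\{\nu(x-e^x)\}, \tag{13}$$

where $x=v-2\log\rho$ and $b(\nu)=\nu^\nu/\int_0^\infty w^{\nu-1}e^{-w}dw$. This is (4) with $t^2=e^v$. Let $\Gamma=(1-\lambda)[\mathcal M_{\nu,\rho}(s_i-s_{i'})]+\lambda I$, where $\lambda$ is the nugget proportion.

**Corollary 1.** *Fix $d$, $p_0$ and $0<\nu_0<\nu_1$, and let $\Lambda\ge3$. Under (A1), and for any data with $[X,y]$ of full column rank, the Matérn log-likelihood can be maximized to within $\varepsilon$ over*

$$\beta\in\mathbb R^{p_0},\quad\sigma^2>0,\quad\nu\in[\nu_0,\nu_1],\quad\rho\in[1/\Lambda,\Lambda],\quad\lambda\in[1/\Lambda,1-1/\Lambda]$$

*by a deterministic algorithm using $N\{L+\log(N\Lambda/\varepsilon)\}^{O(1)}$ operations.*

The proof is in Appendix A.4. The bound stays near-linear when $2^L$, $\Lambda$ and $1/\varepsilon$ grow like powers of $N$.

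Theorem 1 also evaluates the Matérn likelihood without a nugget. For $t\le t_0=\{2\log(2N)\}^{-1/2}$, the Gaussian kernel matrix has off-diagonal entries at most $1/(2N)$, and so dominates $I/2$. Hence (A2) holds with $c=\mu_1((0,t_0])/2$. Since $\nu t^2/\rho^2$ has a gamma distribution under $\mu_1$, we get $\log(1/c)=O(\log(N+\rho))$ for fixed $\nu$.

## 5 | CONCLUSION

A bounded condition number and a regular design are not needed to compute the Gaussian likelihood to high precision with near-linear arithmetic cost. Gaussian scale mixtures allow this in every fixed dimension. In the plane, so does every asymptotically smooth covariance function with a fixed nugget proportion.

We do not know whether the exponent $3/2$ in Theorem 2 can be lowered to one in three dimensions. A floating-point analysis, and an implementation with much smaller logarithmic factors, also remain open.

## APPENDIX. TECHNICAL DETAILS

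We use two standard facts.

(F1) Let $f$ be defined on $[-1,1]^k$. Suppose that in each variable, with the others fixed, it extends holomorphically to distance $\alpha\le1$ from $[-1,1]$, with $|f|\le M$. Then its tensor Chebyshev interpolant of degree $p$ has uniform error at most $4kM\alpha^{-1}(p+1)^k(1+\alpha)^{-p}$, and the interpolation operator has norm at most $(p+1)^k$. This follows from Theorems 8.2 and 15.2 of Trefethen (2013), applied one variable at a time.

(F2) Let $f$ be holomorphic in the strip $|\operatorname{Im}u|<a$ and tend to zero uniformly at infinity, with $\int|f|\le M$ on each horizontal line. Then the trapezoidal rule on $\mathbb R$ with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$ (Trefethen & Weideman, 2014, Theorem 5.1).

Neighboring boxes are located by sorting, which adds only logarithmic factors.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\Gamma=\Gamma_0+K$, where $\Gamma_0\succeq cI$ is diagonal and $0<c\le1$. Suppose that $K$ has the form (4), with $\sum_ka_k(s_i)^2\le1$ for all $i$, and with measures $\mu_k$ of mass at most one on $(0,T]$. Then (5) holds.*

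*Proof.* Put $a=\{\log(8N/c)\}^{-1/2}\le1$. Take $\xi\in\mathbb R^d$ with $\|\xi\|=a/T$, and let $V=\operatorname{diag}(e^{\xi^\top s_i})$. For a standard normal $g\in\mathbb R^d$, completing the square gives

$$\exp\{\xi^\top h-\|h\|^2/(2t^2)\}=e^{t^2\|\xi\|^2/2}\,\mathbb E\exp(\mathrm i g^\top h/t-\mathrm i t g^\top\xi).$$

Hence, for a real unit vector $v$,

$$v^\top VKV^{-1}v=\sum_k\int e^{t^2\|\xi\|^2/2}\,\mathbb E\left[\Big|\sum_iv_ia_k(s_i)e^{\mathrm i g^\top s_i/t}\Big|^2\cos(tg^\top\xi)\right]\mu_k(dt).$$

The squared modulus is at most $\sum_ia_k(s_i)^2$, and these bounds sum over $k$ to at most $N$. For $t\le T$, the cosine is negative with probability at most $2\exp\{-\pi^2/(8a^2)\}\le c/(4N)$. The display is therefore at least $-e^{1/2}c/4\ge-c/2$.

Since $V$ commutes with $\Gamma_0$, we get $v^\top V\Gamma V^{-1}v\ge c/2$, and so $\|V\Gamma^{-1}V^{-1}\|\le2/c$. In particular, $e^{\xi^\top(s_i-s_{i'})}|(\Gamma^{-1})_{ii'}|\le2/c$. Choose $\xi$ in the direction of $s_i-s_{i'}$. ∎

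**Lemma 2.** *If $\|Y^n\|\le\kappa(2/3)^n$ for all $n\ge0$ and $\|\tilde Y-Y\|\le e\le1/(6\kappa)$, then $\sum_n\|\tilde Y^n-Y^n\|\le18\kappa^2e$.*

*Proof.* Expand $\{Y+(\tilde Y-Y)\}^n$. Each of the $\binom nk$ terms with $k$ factors $\tilde Y-Y$ has norm at most $\kappa^{k+1}(2/3)^{n-k}e^k$. Thus $\|\tilde Y^n-Y^n\|\le\kappa\{(2/3+\kappa e)^n-(2/3)^n\}$. Sum over $n$. ∎

*Proof of Theorem 1.* Adding $\varepsilon c^2/(4N)$ to the nugget changes both $\Gamma^{-1}$ and $\log\det\Gamma$ by at most $\varepsilon/4$. We do so and rename this number $c$, so that $\Gamma_0\succeq cI$. We still have $\sum_ka_k(s_i)^2\le1$, and hence $\|K_j\|\le N$.

Put $\kappa=3N/c\ge6$. Algorithm 1 makes $k^*=O(L\log\kappa)$ updates. Choose

$$\delta=\varepsilon\kappa^{-10k^*-3},\qquad R=\left\lceil\sqrt{\log(8N/c)}\,\log\frac{2N}{c\delta}\right\rceil,\qquad m=\lceil\log_{3/2}(1/\delta)\rceil.$$

*Construction of $C_j$.* For $j<L$, the entries of $K_j$ beyond width $R$ are at most $e^{-R^2/2}\le\delta/N$ in modulus. At level $L$ there is only one box. Take $C_0=[K_0]_R$.

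For $j\ge1$, interpolate each of the $J$ integrals defining $K_j$ on each pair of boxes within width $R$. Since $t>2^{j-1}$, these integrals are bounded by $e^{1/2}$ when one coordinate has imaginary part at most $2^{j-1}$. By (F1), degree $p=O(\log(N/\delta))$ gives error at most $\delta/N$. The same bound holds for the entries of $K_j$, because $\sum_k|a_k(s_i)a_k(s_{i'})|\le1$. The interpolated block for $(Q,Q')$ has its columns in $\mathcal V_Q$ and its rows in $\mathcal V_{Q'}$. Its coordinates cost $O(r^3)$ operations once the weighted Lagrange polynomials are expressed in the bases. This proves (6).

*One update in exact form.* Consider the step from $\Gamma'$ to $\Gamma''=\Gamma'+\omega K_j$. Write $G=\Gamma'^{-1}$, $E=E_j$, $C=\omega C_j$ and $\Delta=ECE^\top$. Define the exact state of $\Gamma'$ as

$$(H,b,\Upsilon,\Xi)=(E^\top GE,\ E^\top Gy,\ y^\top Gy,\ \log\det\Gamma'),$$

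where we take $\|y\|=1$. Then $\|H\|,\|b\|\le1/c$ and $\|C\|\le2N$.

The weights ensure that $\omega K_j\preceq\Gamma'/2$, so $\|G^{1/2}\Delta G^{1/2}\|\le1/2+\delta/c\le2/3$. Consequently,

$$(\Gamma'+\Delta)^{-1}=\sum_{n\ge0}(-G\Delta)^nG,\qquad \log\frac{\det(\Gamma'+\Delta)}{\det\Gamma'}=-\sum_{n\ge1}\frac{\operatorname{tr}\{(-G\Delta)^n\}}n.$$

Substituting $\Delta=ECE^\top$ shows that the update in Algorithm 1, with $m=\infty$ and no truncation, maps the exact state of $\Gamma'$ to that of $\Gamma'+\Delta$. By (6), the latter is within $\kappa^2\delta$ of the exact state of $\Gamma''$ in each component. Also, $(HC)^n=E^\top(G\Delta)^{n-1}GEC$ for $n\ge1$. Hence $\|(HC)^n\|\le\kappa(2/3)^n$ for all $n\ge0$.

*Propagation of errors.* Suppose that each component of the computed state has error at most $e\le\kappa^{-3}$. By Lemma 2, the computed $S$ differs from the infinite series, whose norm is at most $3\kappa$, by at most

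$$18\kappa^3e+2\kappa\delta\le\kappa^5(e+\delta).$$

The series for $\Xi$ has at most $N$ times this error. The other updates multiply $S$ by at most three factors, each of norm at most $\kappa$.

It remains to account for truncation. Let $H''=E^\top\Gamma''^{-1}E$. For $j<L$, Lemma 1 applies to $\Gamma''$ with $T=2^j$, and our choice of $R$ gives $\|H''-[H'']_R\|_F\le\delta$. For $j=L$, nothing is truncated. All matrices have order at most $N$, so for any $Y$,

$$\|[Y]_R-H''\|\le\sqrt N\,\|Y-H''\|+\delta.$$

Altogether, the error after the update is at most $\kappa^9(e+\delta)$. A change of level maps exact states to exact states by (3), and increases neither errors nor widths. By induction, the error after $k\le k^*$ updates is at most $\kappa^{10k}\delta\le\varepsilon\kappa^{-3}$.

*Output and cost.* The computed $\Upsilon$ equals $y^\top My$ for a symmetric $M$ that does not depend on $y$. The error bound holds for every unit $y$, so $\|M-\Gamma^{-1}\|\le\varepsilon\kappa^{-3}$. The gradient of an arithmetic straight-line program costs a constant multiple of the program itself (Baur & Strassen, 1983). This gives $z=My$, and (2) follows.

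Each update takes $O(m)$ products of matrices of width $O(mR)$, with blocks of order at most $r$. The total is $O(k^*m(mR)^{2d}r^3N)=\tilde O(N)$. ∎

### A.2 Proof of Theorem 2

**Lemma 3.** *Under (A1) and (A4), for $\delta\in(0,1)$ and a degree $p=O(\log(N/\delta))$, there is a matrix of the form (8) that has the same diagonal as $\Gamma$ and is within $\delta$ of it in norm. Its representation can be computed in $N(Lp)^{O(1)}$ operations.*

*Proof.* Call two boxes of the same level adjacent if their closures meet. Adjacent boxes have adjacent parents. For a pair of sites, let $j\ge0$ be the smallest level such that their boxes of level $j+1$ are adjacent. Their boxes $Q,Q'$ of level $j$ are then within width 3.

If $j=0$, store the exact entry in $D_0$. Otherwise, $Q$ and $Q'$ are at distance at least $2^j$, and all pairs of sites in $Q\times Q'$ have the same $j$. By (7) and Taylor expansion, (F1) applies on the rescaled $Q\times Q'$ with $M=2c_0$ and $\alpha=\min(1,1/c_1)$. Store the coordinates of the interpolant in $D_j$. Each entry then has error at most $\delta/N$. ∎

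Apply Lemma 3 with $\delta=\varepsilon c^2/(8N)$. This changes the inverse and the log-determinant by at most $\varepsilon/4$. After halving $c$, we may assume that $\Gamma$ satisfies (8) exactly, as well as (A2). Write $\|u\|_\Gamma^2=u^\top\Gamma u$.

If $u\in\mathcal W_Q$ and $j_Q<L$, then $E_j^\top u=0$ for all $j\ge j_Q$. The remaining terms of (8) extend the support by at most $3\cdot2^{j_Q-1}$. Therefore

$$\Gamma u\text{ is supported in }\hat Q\quad\text{for all }u\in\mathcal W_Q, \tag{14}$$

and this is trivial for $j_Q=L$. Group the cells by their level and by their index vector modulo 4. This gives at most $4^dL$ *classes*, and within a class the cubes $\hat Q$ are disjoint.

If $h(Q)\ge j\ge2$, a hyperplane of the shifted grid of level $j-1$ cuts $\hat Q$. For $j\le L+1$, the shift is uniform modulo $2^{j-1}$, and a union bound over the coordinates gives

$$\Pr\{h(Q)\ge j\}\le8d\,2^{j_Q-j}. \tag{15}$$

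The bound is trivial for all other integers $j$, since $h(Q)\le L+1$.

**Lemma 4.** *For each fixed $u$, the matrix $P$ in Algorithm 2 satisfies $\mathbb E\|(I-P\Gamma)u\|_\Gamma^2\le(5/8)\|u\|_\Gamma^2$.*

*Proof.* Write $u=\sum_Qu_Q$ with $u_Q\in\mathcal W_Q$, and let $u'$ be the sum over discarded cells. By (14), the terms within one class are $\Gamma$-orthogonal. The principal submatrix of $\Gamma$ on $Q$ is positive definite with trace at most $n_Q$. Hence

$$\|u'\|_\Gamma^2\le4^dL\sum_{Q\text{ discarded}}n_Q\|u_Q\|^2=c\sum_{Q\text{ discarded}}w_Q\|u_Q\|^2.$$

By (9) and (15), $Q$ is discarded with probability at most $1/(2w_Q)$. Thus $\mathbb E\|u'\|_\Gamma^2\le(c/2)\|u\|^2\le\|u\|_\Gamma^2/2$. For an admissible shift, $P\Gamma$ is the $\Gamma$-orthogonal projection onto the sum of the retained spaces, so $\|(I-P\Gamma)u\|_\Gamma\le\|u'\|_\Gamma$.

A cell counted in $N_{ij}$ has $16dw_Q\ge2^{j-i}$. At most $16d\,2^{i-j}\sum_Qw_Q$ cells satisfy this inequality, so (15) gives

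$$\mathbb EN_{ij}\le128d^2\,4^{i-j}\sum_Qw_Q.$$

There are at most $L^2$ pairs in (10). By Markov's inequality, the shift is inadmissible with probability at most $1/8$. That event contributes at most $\|u\|_\Gamma^2/8$. ∎

A *sweep* is a linear computation on the boxes of one grid hierarchy, shifted or not, in which each box holds two vectors. Its upward vector is a linear function of its children's upward vectors. Its downward vector is a linear function of its parent's downward vector and of the upward vectors of boxes on its own level within width 3. At level 0, these vectors are the scalar input and output. The *weight* of a sweep is $\sum_Br_B^3$, where $r_B\ge1$ bounds the lengths of the vectors in box $B$.

Multiplication by $\Gamma$ is a sweep of weight $\tilde O(N)$. Indeed, set $g_0=v$, $g_{j+1}=U_j^\top g_j$, $x_L=D_Lg_L$ and $x_j=D_jg_j+U_jx_{j+1}$. Then $x_0=\Gamma v$.

**Lemma 5.** *For an admissible shift, multiplication by $P$ is a sweep. Its weight and the cost of constructing it are $\tilde O((N/c)^\chi)$, where $\chi=3(d-1)/(d+1)$.*

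*Proof.* Let $\psi_s^\top$ and $\phi_s^\top$ be the rows of $\Psi$ and $\Gamma\Psi$ at site $s$. By (14), they involve only the cells with $s\in\hat Q$, of which there are at most $4^dL$. All these rows can be computed in $\tilde O(N)$ operations, because one multiplication by $\Gamma$ handles one basis vector from every cell in a class. We have

$$A=\Psi^\top\Gamma\Psi=\sum_sA_s,\qquad A_s=(\psi_s\phi_s^\top+\phi_s\psi_s^\top)/2,$$

and $(Pv)_s=\psi_s^\top x$, where $Ax=\sum_s\psi_sv_s$.

We solve this system by multifrontal elimination (Duff & Reid, 1983). The *front* of a shifted box $B$ of level $j\ge1$ consists of the retained cells $Q$ such that $h(Q)\ge j$ and $\hat Q$ contains a site of $B$. The box holds a matrix $F$ and a vector $g$, indexed by the unknowns of its front. At level 1, these are the sums of $A_s$ and $\psi_sv_s$ over its sites.

Split the unknowns into $\mathcal I$, from cells with $h(Q)=j$, and the rest $\mathcal O$. An unknown in $\mathcal I$ occurs in no other front of that level. Thus $F_{\mathcal{II}}$ is a principal block of a Schur complement of $A$, and is positive definite. The box passes

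$$F_{\mathcal{OO}}-F_{\mathcal{OI}}F_{\mathcal{II}}^{-1}F_{\mathcal{IO}}\quad\text{and}\quad g_{\mathcal O}-F_{\mathcal{OI}}F_{\mathcal{II}}^{-1}g_{\mathcal I}$$

to its parent, which adds the contributions of its children. At level $L+1$, $\mathcal O$ is empty. On the way down, each box receives $x_{\mathcal O}$ and sets $x_{\mathcal I}=F_{\mathcal{II}}^{-1}(g_{\mathcal I}-F_{\mathcal{IO}}x_{\mathcal O})$. This is a sweep. Each cell has at most $2^dr$ unknowns, so its weight and construction cost are $\tilde O(N+\sum_Bf_B^3)$, where $f_B$ is the number of cells in the front.

Let $f_{B,i}$ count the cells of level $i$ in the front of a box $B$ of level $j$. If $i\ge j-2$, then $f_{B,i}=O(1)$. Otherwise, put $u=2^{j-i}$. Each counted $\hat Q$ meets $B$ and is cut by one of $O(1)$ hyperplanes of level $j-1$, so $f_{B,i}=O(u^{d-1})$. Each also meets at most $2^d$ boxes of level $j$, so $\sum_Bf_{B,i}\le2^dW/u^2$ by (10). Summing over the boxes of level $j$,

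$$\sum_Bf_{B,i}^3=O\left(\min\{u^{2d-4}W,\ W^3u^{-6}\}\right)=O(W^\chi).$$

The last step holds because, for $d\ge2$, the first term is nondecreasing in $u$, the second is decreasing, and both equal $W^\chi$ at $u=W^{1/(d+1)}$. Finally, use $f_B^3\le L^2\sum_if_{B,i}^3$ and sum over the levels. ∎

**Lemma 6.** *Suppose that a linear map on $\mathbb R^N$ is computed by $n$ sweeps, with possibly different shifts and total weight $\Omega$, together with $O(n)$ additions or subtractions of vectors. Then the diagonal of its matrix can be computed exactly in $n^{O(1)}\tilde O(\Omega)$ operations.*

*Proof.* View the computation as a directed acyclic graph with a matrix on each edge. Its nodes are the vectors held by boxes, and the additions take place at nodes of level 0. Place each node at the center of its box. An entry of the map is a sum, over paths from an input node to an output node, of products of edge matrices.

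Edges join equal or consecutive levels. Let $Z_{jj'}$ be the block matrix of edges from level $j'$ to level $j$. A path enters each sweep at most once. There it ascends, takes one step within a level, and descends. A path confined to levels at most $j$ therefore moves by at most $4n2^j$ in the maximum norm, and it visits level $j$ only $O(n)$ times.

Let $T_j$ be the sum over such confined paths between nodes of level $j$, including empty paths. Splitting a path at its visits to level $j$ gives

$$T_j=\sum_{k\ge0}Y_j^k,\qquad Y_0=Z_{00},\qquad Y_j=Z_{jj}+Z_{j,j-1}T_{j-1}Z_{j-1,j}.$$

Only $O(n)$ powers are nonzero, and each has width $4n$. We compute the $T_j$ from the bottom up.

Let $G_j$ be the sum over all paths between nodes of level $j$. At the top level, $G_j=T_j$. Below it, splitting a path at its first and last visits to level $j+1$ gives

$$G_j=T_j+T_jZ_{j,j+1}G_{j+1}Z_{j+1,j}T_j.$$

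Put $R=8n+1$. A block of $G_j$ between nodes at distance at most $R2^j$ uses only blocks of $G_{j+1}$ at distance at most $(R+8n+1)2^j=R2^{j+1}$. Thus $[G_{j+1}]_R$ determines $[G_j]_R$ exactly. We compute these from the top down, and $[G_0]_R$ contains the required diagonal.

Each node of level $j$ has $O(n^{d+1})$ nodes of the same or a consecutive level within distance $O(n2^j)$. A product of blocks joining nodes of sizes $r_1,r_2,r_3$ costs $O(r_1r_2r_3)=O(r_1^3+r_2^3+r_3^3)$. Each node takes part in $n^{O(1)}$ such products, which proves the bound. ∎

*Proof of Theorem 2.* Let $M$ be the matrix of the map $y\mapsto z$ in Algorithm 2. Then

$$\Gamma^{-1}-M=(I-P_l\Gamma)\cdots(I-P_1\Gamma)\Gamma^{-1}.$$

Applying Lemma 4 successively to each column gives

$$\mathbb E\|\Gamma^{-1}-M\|_F^2\le Nc^{-2}(5/8)^l. \tag{16}$$

The map uses at most $2l$ sweeps. By Lemmas 5 and 6, $My$ and $\operatorname{tr}M$ cost $l^{O(1)}\tilde O((N/c)^\chi)$ operations.

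The eigenvalues $x$ of $\Gamma$ lie in $[c,N]$, and (11) is the sum over them of

$$\log x=\int_{-\infty}^\infty\frac{(x-1)e^u}{(1+e^u)(x+e^u)}\,du.$$

For $|\operatorname{Im}u|<\pi/2$, the integrand is at most $(N/c)e^{-|\operatorname{Re}u|}$ in modulus. By (F2), a truncated trapezoidal rule with step at most one and $n_0=O(\log^2\{N/(c\varepsilon)\})$ nodes evaluates (11) to within $\varepsilon/4$.

Each matrix $(\Gamma+e^uI)/(1+e^u)$ satisfies (8) and (A2) with the same $c$. Run Algorithm 2 for these $n_0$ matrices and for $\Gamma$. By (16) and Markov's inequality, a choice $l=O(\log\{N/(c\varepsilon\eta)\})$ makes all the Frobenius errors at most $\varepsilon/(4n_0\sqrt N)$, with probability at least $1-\eta$. The traces then contribute an error of at most $\varepsilon/4$ to the quadrature. Together with the error from Lemma 3, this proves (2). ∎

### A.3 Proof of Theorem 3

Replace $X$ by an orthonormal basis of its column space, and $y$ by its normalized least squares residual. This reparameterizes $(\beta,\sigma^2)$ and shifts the log-likelihood by a known constant. Now $Z=[X,y]$ has orthonormal columns. Let $M(\theta)=Z^\top\Gamma(\theta)^{-1}Z$, and let $g(\theta)$ be the last diagonal entry of $M(\theta)^{-1}$. The generalized residual sum of squares is $1/g(\theta)$. Up to a known constant,

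$$\ell_P(\theta)=-(1/2)\operatorname{tr}\log\Gamma(\theta)+(N/2)\log g(\theta).$$

Let $\mathcal C(a,b)$ be the set of complex matrices $A$ with $\|A\|\le b$ and $\operatorname{Re}(v^*Av)\ge a\|v\|^2$ for all $v$. Compression to a subspace preserves this set. Substituting $v=Au$ shows that inversion maps it into $\mathcal C(a/b^2,1/a)$.

The extension in (A5) is complex symmetric, so it lies in $\mathcal C(c,O(N))$. Hence $g(\theta)$ and the eigenvalues of $\Gamma(\theta)$ stay in the right half-plane, with moduli between $(N/c)^{-O(1)}$ and $(N/c)^{O(1)}$. With principal logarithms, $\ell_P$ is therefore holomorphic in each coordinate on the region in (A5), and is bounded there by $O(N\log(N/c))$. By (F1), its interpolant of degree $p=O(\alpha^{-1}\log\{N/(c\varepsilon\alpha)\})$ has error at most $\varepsilon/16$.

For real $\theta$, we have $M(\theta)\succeq I/N$. Thus $p_0+1$ applications of Theorem 1 or 2, with a small accuracy $\delta$, give a symmetric approximation to $M(\theta)$ with relative error $O(N\delta)$ in the positive semidefinite order. They give $\ell_P(\theta)$ with error $O(N^2\delta)$. Do this at the $(p+1)^q$ interpolation nodes, taking $\delta$ to be a small constant multiple of $\varepsilon N^{-2}(p+1)^{-q}$. The resulting polynomial $\tilde\ell$ is uniformly within $\varepsilon/8$ of $\ell_P$.

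For fixed $q$, one can decide in $p^{O(1)}$ arithmetic operations and comparisons whether a polynomial of degree $O(p)$ in $q$ variables reaches a given value on a given box (Renegar, 1992, Theorem 1.1). Bisection finds a value that $\tilde\ell$ reaches and that is within $\varepsilon/8$ of its maximum. Then halve the box along each coordinate in turn, always keeping a half on which this value is reached. Markov's inequality for polynomials bounds the partial derivatives by $p^2\sup_\Theta|\tilde\ell|$. So logarithmically many halvings give $\hat\theta$ with $\tilde\ell(\hat\theta)\ge\max\tilde\ell-\varepsilon/4$, and hence $\ell_P(\hat\theta)\ge\max\ell_P-\varepsilon/2$.

Finally, compute $\hat\beta$ and $\hat\sigma^2$ by generalized least squares from the approximation to $M(\hat\theta)$. Every residual sum of squares has relative error $O(N\delta)$, so the further loss in log-likelihood is $O(N^2\delta)\le\varepsilon/2$. This proves (12). In the randomized case, divide $\eta$ equally among the calls. ∎

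### A.4 Proof of Corollary 1

Use the coordinates $\nu$, $\log\rho$ and $\vartheta=\log\{\lambda/(1-\lambda)\}$. We verify (A5) with $c=1/(8\Lambda)$. Below, $C$ denotes constants depending only on $\nu_0$ and $\nu_1$.

If $\vartheta$ moves from its interval by a complex amount of modulus at most one, then $\lambda$ and $1-\lambda$ have moduli at most one and arguments in $[-1,1]$. Also, $|\lambda|\ge1/(4\Lambda)$. Hence $\operatorname{Re}\Gamma\succeq I/(8\Lambda)$.

By (13), the Matérn matrix is $\int K_vf(v)\,dv$. Here $K_v$ is real and positive semidefinite, has entries in $[0,1]$, and does not depend on the parameters. Fix a real parameter point and put $u=1+|x|+e^x$. Since $e^x-x\ge(|x|+e^x)/3$, we have $f\le Ce^{-\nu_0u/3}$.

A complex change of modulus at most $\alpha_0$ in $\nu$ or $\log\rho$ changes $\log f$ by at most $C\alpha_0u$, provided that $\alpha_0$ is small. We then have $|f|\le Ce^{-\nu_0u/6}$, so the matrix is holomorphic with bounded entries. Moreover, $\operatorname{Re}f\ge0$ wherever $C\alpha_0u\le\pi/2$. The integral of $|f|$ over the remaining set is at most $Ce^{-1/(C\alpha_0)}$. Therefore

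$$\operatorname{Re}\Gamma\succeq\{1/\Lambda-CNe^{-1/(C\alpha_0)}\}I\succeq I/(2\Lambda)$$

when $1/\alpha_0$ is a large enough multiple of $\log(N\Lambda)$. After rescaling the parameter box to $[-1,1]^3$, (A5) holds with $1/\alpha=O(\log^2(N\Lambda))$.

It remains to remove the unit-cost integrals in (A3). For $|\operatorname{Im}x|<\pi/3$, the integrand in (13) is at most $b(\nu)\exp\{\nu(\operatorname{Re}x-e^{\operatorname{Re}x}/2)\}$ in modulus, uniformly in $h$ and $\rho$. By (F2), a trapezoidal rule with $O(\log^2(1/\delta))$ nodes, normalized to total weight one, approximates the correlation uniformly to within $\delta$. Its weights are positive, so it is a mixture of the form (4) whose integrals are short sums of exponentials. Using it changes the inverse and the log-determinant by $O(N^2\Lambda^2\delta)$. We make this substitution in every call of Theorem 1 in Appendix A.3, with $\log(1/\delta)=O(\log(N\Lambda/\varepsilon))$, and the corollary follows. ∎
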